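\documentclass{easychair}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,paralist,xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\flo}{\ensuremath{\mathcal{FL}_0}\xspace}
\newcommand{\flreg}{\ensuremath{\mathcal{FL}_{\mathit{reg}}}\xspace}
\newcommand{\flp}{\ensuremath{\mathcal{FL}_{\mathcal P}}\xspace}
\newcommand{\alcp}{\ensuremath{\mathcal{ALC}_{\mathcal P}}\xspace}
\newcommand{\names}{\mathsf{N}_\mathsf{C}}
\newcommand{\roles}{\mathsf{N}_\mathsf{R}}
\newcommand{\SigmaR}{\Sigma_\mathsf{R}}
\newcommand{\exptime}{\mbox{\upshape\textsc{ExpTime}}\xspace}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Ii}{\mathcal{I}}
\newcommand{\Ll}{\mathcal{L}}
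\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Call}{\mathit{Call}}
\newcommand{\Ret}{\mathit{Ret}}
\newcommand{\tab}{\mathit{tab}}
\newcommand{\row}{\mathit{row}}
\newcommand{\col}{\mathit{col}}
\newcommand{\old}{\mathit{old}}
\newcommand{\new}{\mathit{new}}
\newcommand{\halt}{\mathsf{halt}}

\title{A Dichotomy for Subsumption with TBoxes\\ over Several Visibly Pushdown Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\authorrunning{}
\titlerunning{Subsumption over Several Visibly Pushdown Alphabets}

\begin{document}

\maketitle

\begin{abstract}
In description logics, a value restriction may range over a whole language of role paths. Subsumption with TBoxes is known to be decidable for regular languages, and also for visibly pushdown languages that all use the same division of roles into calls, returns, and internal roles. Two different divisions can already cause undecidability.

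We determine exactly which finite families of pushdown alphabets can be used together. Subsumption with TBoxes is decidable if and only if the family is \emph{tame}, a condition on the shared roles that can be checked in polynomial time. The boundary is the same for the logic with only conjunction, top, and value restrictions as for full Propositional Dynamic Logic (PDL).

A tame family has a depth $d$, the number of vertices on a longest path in an associated graph. For every such family, the problem for PDL is $(d+1)$-\exptime-complete. The same holds for the small logic if every role of the family has a twin that all the alphabets treat in the same way. The algorithm reduces subsumption to parity games with several stacks, and solves these games using higher-order recursion schemes.
\end{abstract}

\section{Introduction}

An ontology written in a description logic describes classes of objects by concepts, and links between objects by roles. Its general axioms form a TBox. The basic reasoning task is subsumption: given a TBox, decide whether every instance of one concept must be an instance of another.

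One of the smallest description logics is \flo, which has conjunction, the top concept, and value restrictions $\forall r.C$. The logic \flreg allows a regular expression in place of the role name $r$. Adding negation and tests gives a notational variant of Propositional Dynamic Logic (PDL)~\cite{FL79,Schild91}. Henne, Morawska, and Parys~\cite{HMP26}, building on an idea of Hofmann~\cite{Hofmann05}, decide subsumption in \flreg with TBoxes by a parity pushdown game. In this paper we ask how far games with stacks can take us when the value restrictions are not regular.

For instance, an ontology of a warehouse may say that an idle warehouse has no backlog after some number of orders followed by equally many shipments:
\[
\texttt{Idle}\sqsubseteq\forall\{\texttt{order}^n\,\texttt{ship}^n\mid n\geq1\}.\texttt{NoBacklog}.
\]
An ontology for accounting may make a similar statement about shipments and invoices:
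\[
\texttt{Settled}\sqsubseteq\forall\{\texttt{ship}^n\,\texttt{invoice}^n\mid n\geq1\}.\texttt{Settled}.
\]
Both languages are \emph{visibly pushdown}~\cite{AM04}: each is recognized by a pushdown automaton that pushes on some letters (calls), pops on others (returns), and leaves the stack alone on the rest (internal letters). Such a division of letters is called a \emph{pushdown alphabet}. The two axioms need different pushdown alphabets, because \texttt{ship} is a return in the first and a call in the second.

The distinction matters. PDL with the language $\{r^ns^n\}$ is decidable~\cite{KP83}, but PDL with both $\{r^ns^n\}$ and $\{s^nr^n\}$ is not~\cite{HPS83}. L\"oding, Lutz, and Serre~\cite{LLS07} proved that PDL remains decidable with all visibly pushdown languages over \emph{one} pushdown alphabet. Their theorem covers each of the two ontologies above, but not their union.

We settle the question for every finite family $\Pp$ of pushdown alphabets. Let \flp and \alcp be the extensions of \flreg and PDL, respectively, by all languages that are visibly pushdown over some member of $\Pp$. Draw an arc from alphabet $i$ to alphabet $j$ if their shared roles include a return of $i$, a call of $j$, and a role on which they disagree. We call $\Pp$ \emph{tame} if this graph is acyclic and, for every arc from $i$ to $j$, the shared roles include no return of~$j$. The \emph{depth} of a tame family is the largest number of alphabets on a path. Our main result, Theorem~\ref{thm:main}, says that in both logics subsumption with TBoxes is decidable exactly for the tame families. Table~\ref{table:results} gives the complexities, with our results in bold.

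\begin{table}
\centering
\renewcommand{\arraystretch}{1.3}
\small
\begin{tabular}{|l|c|c|}
\hline
\textbf{Role languages} & \textbf{with $\top,\sqcap,\forall$ only} & \textbf{with negation and tests}\\
\hline
regular & \exptime-complete & \exptime-complete\\
\hline
one alphabet (in the input) & in 2-\exptime & 2-\exptime-complete\\
\hline
tame $\Pp$ of depth $d$ & \textbf{in $(d+1)$-ExpTime} & \textbf{$(d+1)$-ExpTime-complete}\\
\hline
the same, with twins & \textbf{$(d+1)$-ExpTime-complete} & \textbf{$(d+1)$-ExpTime-complete}\\
\hline
$\Pp$ not tame & \textbf{undecidable} & \textbf{undecidable}\\
\hline
\end{tabular}
\caption{Subsumption with TBoxes. The last three rows hold for each fixed family $\Pp$ of the given kind. Twins are defined in Section~\ref{sec:classification}.}
\label{table:results}
\end{table}

The first row of the table is classical~\cite{FL79,Hofmann05}; see also~\cite{HMP26}. The second row is the theorem of L\"oding, Lutz, and Serre~\cite{LLS07}. The third row shows that their logic lies on the first level of an infinite hierarchy of decidable logics. The last row shows that no other family of alphabets can be admitted, even without negation. As a special case, for a finite loop-free directed graph $G$ on role names, the languages $\{r^ns^n\}$ with $(r,s)\in G$ can be added to \flreg or to PDL without losing decidability if and only if $G$ is acyclic (Corollary~\ref{cor:graph}).

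Several other extensions have been studied. Harel and Raz~\cite{HR93} obtained decidable extensions of PDL by some languages that are not context-free, including $\{r^ns^nt^n\}$ (see also~\cite[Chapter~9]{HKT00}); Corollary~\ref{cor:stairs} generalizes this example. G\"oller and Nowotka~\cite{GN07} proved undecidability for programs given by multi-stack automata with a bounded number of phases. Bruse and Lange~\cite{BL21} and Bednarczyk~\cite{Bednarczyk24} keep a single pushdown alphabet and enrich the logic instead. We know of no earlier classification of the families of alphabets that can be combined.

Our algorithm uses games with one stack per alphabet. Tameness is related to the discipline of \emph{ordered} multi-pushdown automata~\cite{BCCC96,CMP07}, in which a stack may be popped only when all lower stacks are empty. Clemente, Parys, Salvati, and Walukiewicz~\cite{CPSW15} treat ordered systems and higher-order systems in a common framework, and this connection suggested our use of recursion schemes. Tame families need not obey the ordered discipline: one role may pop several stacks, and two stacks may each be popped while the other is nonempty. Lemma~\ref{lem:restore} isolates a property that suffices instead. For lower bounds we use the nested counters of Stockmeyer~\cite{Stockmeyer74}, in the game form of Cachat and Walukiewicz~\cite{CW07}. Related hierarchies for multi-pushdown games are due to Meyer and van der Wall~\cite{MW20}.

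Section~\ref{sec:prelim} defines the logics, and Section~\ref{sec:tame} defines tame families. Section~\ref{sec:undecidable} proves undecidability for all other families. In Section~\ref{sec:games} we solve games with several stacks, and in Section~\ref{sec:reduction} we reduce subsumption to them. Section~\ref{sec:classification} adds the lower bounds and states the classification, and Section~\ref{sec:conclusions} lists open questions. The main lower bound is proved in Appendix~\ref{app:hardness}.

\section{Preliminaries}\label{sec:prelim}

We fix disjoint countably infinite sets $\names$ of \emph{concept names} and $\roles$ of \emph{role names} (roles for short). Let $\exp_0(n)=n$ and $\exp_{d+1}(n)=2^{\exp_d(n)}$. The class $d$-\exptime consists of the problems solvable in time $\exp_d(p(n))$ for a polynomial $p$.

\subsection{Pushdown alphabets}

A \emph{pushdown alphabet} is a finite set $\Sigma\subseteq\roles$ with a function $h\colon\Sigma\to\{1,-1,0\}$. Roles with these values are called \emph{calls}, \emph{returns}, and \emph{internal} roles, respectively. We require at least one call and one return.\footnote{Otherwise the alphabet gives only regular languages, which our logics contain anyway.} The \emph{effect} $h(w)$ of a word is the sum of the values of its letters. A word is \emph{safe} if it belongs to $\Sigma^*$ and none of its prefixes has negative effect. It is \emph{well matched} if it is safe and has effect $0$.

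A \emph{visibly pushdown automaton} (VPA) over $(\Sigma,h)$ is a nondeterministic pushdown automaton that reads words from $\Sigma^*$, starts with an empty stack, and accepts by final state. On a call it pushes one symbol. On a return it reads and pops the top symbol, or notices that the stack is empty and leaves it so. On an internal role it does not access the stack. We use the following determinization theorem.

\begin{theorem}[\cite{AM04}]\label{thm:det}
A VPA with $n$ states over an alphabet $\Sigma$ can be converted into an equivalent deterministic VPA with $2^{O(n^2)}$ states and $2^{O(n^2)}\cdot|\Sigma|$ stack symbols, in time polynomial in these numbers and in the size of the given VPA.
\end{theorem}

A \emph{family} is a nonempty finite list $\Pp=((\Sigma_1,h_1),\dots,(\Sigma_m,h_m))$ of pushdown alphabets. The sets $\Sigma_i$ may overlap arbitrarily. We refer to alphabets by their indices, and write $\Call_i$ and $\Ret_i$ for the calls and returns of alphabet $i$. Note the difference between a role that is internal for $i$ and a role outside $\Sigma_i$: a VPA over alphabet $i$ cannot read the latter at all.

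\subsection{The logic \texorpdfstring{\alcp}{ALC\_P}}

\emph{Role expressions} and \emph{concept descriptions} of \alcp are given by the grammar
\begin{align*}
E\ &::=\ \emptyset\mid\varepsilon\mid r\mid\Aa\mid C?\mid(E+E)\mid(EE)\mid E^*,\\
C\ &::=\ A\mid\top\mid\neg C\mid(C\sqcap C)\mid\forall E.C.
\end{align*}
Here $r\in\roles$, $A\in\names$, and $\Aa$ is a VPA over some alphabet of $\Pp$. As in~\cite{LLS07}, a VPA may also have \emph{test transitions} labeled $C?$, which read no role and do not access the stack. We often write a language in place of a VPA recognizing it.

An \emph{interpretation} $\Ii$ has a nonempty universe, a subset $A^\Ii$ for every concept name $A$, and a binary relation $r^\Ii$ for every role $r$. A path $x_0r_1x_1\dots r_nx_n$ in $\Ii$ \emph{matches} $\Aa$ if $\Aa$ has an accepting run on $r_1\dots r_n$ such that $x_k\in C^\Ii$ whenever a test $C?$ is taken after exactly $k$ roles. The relation $\Aa^\Ii$ consists of the pairs of endpoints of such paths, and $(C?)^\Ii$ is the identity on~$C^\Ii$. The remaining role constructors denote the empty relation, identity, union, composition, and reflexive transitive closure. The Boolean constructors have their usual meaning, and
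\[
(\forall E.C)^\Ii=\{x\mid y\in C^\Ii\text{ whenever }(x,y)\in E^\Ii\}.
\]
We write $\exists E.C$ for $\neg\forall E.\neg C$. Unraveling an interpretation into a tree preserves membership in all concepts, by a routine induction.

\subsection{Weaker logics}

The logic \flp is the fragment of \alcp without negation and without tests, either in expressions or in automata. A role expression $E$ of \flp defines a language $\Ll(E)\subseteq\roles^*$. If we also forbid automata, we obtain \flreg. If we forbid automata but keep negation and tests, we obtain PDL.

\subsection{Subsumption problem}

A \emph{TBox} $\Tt$ is a finite set of axioms $C\sqsubseteq D$. An interpretation $\Ii$ is a \emph{model} of $\Tt$ if $C^\Ii\subseteq D^\Ii$ for all these axioms. We write $C\sqsubseteq_\Tt D$ if $C^\Ii\subseteq D^\Ii$ in all models of $\Tt$. For a fixed family $\Pp$, the \emph{subsumption problem} in \flp or \alcp is the following.
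\begin{compactitem}
\item \textbf{Input:} a TBox $\Tt$ and concept descriptions $C,D$ of the logic.
\item \textbf{Question:} does $C\sqsubseteq_\Tt D$ hold?
\end{compactitem}
In \alcp, a TBox can be moved into $C$ under the restriction $\forall(r_1+\dots+r_k)^*$, where $r_1,\dots,r_k$ are all roles of the instance~\cite{Schild91}. Our results for \alcp therefore also hold without TBoxes, that is, for validity in the corresponding extension of PDL.

To refute subsumptions in \flp we use interpretations of the kind used in~\cite{HMP26}. A \emph{word interpretation} over a finite set $\SigmaR$ of roles has universe $\SigmaR^*$ and interprets each $r\in\SigmaR$ as $\{(w,wr)\mid w\in\SigmaR^*\}$.

\section{Tame families}\label{sec:tame}

Alphabets $i$ and $j$ \emph{agree} if $h_i(r)=h_j(r)$ for all $r\in\Sigma_i\cap\Sigma_j$.

\begin{definition}
We write $i\to j$, and speak of an \emph{arc}, if alphabets $i$ and $j$ do not agree and
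\[
\Ret_i\cap\Sigma_j\neq\emptyset\qquad\text{and}\qquad\Call_j\cap\Sigma_i\neq\emptyset.
\]
The family $\Pp$ is \emph{tame} if
\begin{compactenum}[(T1)]
\item the arcs form no directed cycle, and
\item $i\to j$ implies $\Ret_j\cap\Sigma_i=\emptyset$.
\end{compactenum}
The \emph{depth} of a tame family is the largest $d$ for which there is a path $i_1\to\dots\to i_d$.
\end{definition}

Informally, an arc $i\to j$ allows information to be moved from stack $i$ to stack $j$. Condition~(T1) says that it cannot be moved around forever. Condition~(T2) says that stack $i$ is lost as soon as stack $j$ is read. A single alphabet forms a tame family of depth $1$.

\begin{example}\label{ex:asymmetry}
Let alphabet $1$ have the call $a$ and the return $b$. Let alphabet $2$ have the call~$c$, the return $e$, and the internal roles $a,b$.
\begin{compactitem}
\item If alphabet $1$ has no internal roles, there are no arcs, and the family is tame of depth $1$.
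\item If its only internal role is $c$, the only arc is $1\to2$, and the family is tame of depth $2$.
\item If its only internal role is $e$, the only arc is $2\to1$. Since $b\in\Ret_1\cap\Sigma_2$, condition (T2) fails.
\end{compactitem}
The last two families differ, up to renaming, only by exchanging calls with returns. This exchange can thus turn a decidable logic into an undecidable one.
\end{example}

A word is \emph{opening} for an alphabet if it is a call followed by zero or more internal roles. It is \emph{closing} if it is a well-matched word followed by a return. If $u$ is opening and $u'$ is closing for the same alphabet, then $u$ and $u'$ have different last letters. Moreover, $\{u^k(u')^k\mid k\geq1\}$ is recognized by a VPA over this alphabet: the states check that the word has the form $u^+(u')^+$, and the first call pushes a special symbol that the last letter has to pop.

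\begin{lemma}\label{lem:transfer}
If $i\to j$ and $\Ret_j\cap\Sigma_i=\emptyset$, then some word is closing for $i$ and opening for $j$.
\end{lemma}

\begin{proof}
If $\Ret_i\cap\Call_j\neq\emptyset$, take a role from this set. Otherwise, take $p\in\Call_j\cap\Sigma_i$ and $e\in\Ret_i\cap\Sigma_j$. Then $e$ is internal for $j$, and $p$ is not a return of $i$. Take $pe$ if $p$ is internal for $i$, and $pee$ if $p$ is a call of $i$.
\end{proof}

\section{Subsumption over families that are not tame}\label{sec:undecidable}

In this section we prove the negative half of the dichotomy.

\begin{theorem}\label{thm:undecidable}
If $\Pp$ is not tame, then the subsumption problem in \flp is undecidable.
\end{theorem}

We reduce from the following problem. We are given a finite set $\Lambda$ with three distinct elements $\triangleright,\square,\halt$, and a function $f\colon\Lambda^3\to\Lambda$. They determine a \emph{table}: for $t\geq0$ and $a\geq1$,
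\begin{gather*}
\tab(t,0)=\triangleright,\qquad\tab(0,a)=\square,\\
\tab(t+1,a)=f\big(\tab(t,a-1),\tab(t,a),\tab(t,a+1)\big).
\end{gather*}
It is undecidable whether $\halt$ occurs in the table. Indeed, the rows from row $1$ on can be the successive configurations of a deterministic Turing machine, started by the value $f(\triangleright,\square,\square)$.

We give two reductions. In both, $\SigmaR$ is the set of all roles of $\Pp$, the question is whether $L\sqsubseteq_\Tt R$ for concept names $L$ and $R$, and $\Tt$ contains the axioms
\begin{equation}\label{eq:back}
\forall r.R\sqsubseteq R\qquad(r\in\SigmaR).
\end{equation}
By these axioms, $L\sqsubseteq_\Tt\forall w.R$ for a single word $w\in\SigmaR^*$ already implies $L\sqsubseteq_\Tt R$. On the other hand, they hold in every word interpretation in which $R$ is empty.

The first reduction passes a row of the table around a cycle of stacks. It adapts the idea behind the undecidability of PDL with $\{r^ns^n\}$ and $\{s^nr^n\}$~\cite{HPS83} to a logic without negation.

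\begin{lemma}\label{lem:cycle}
Let $i_0,\dots,i_{n-1}$ be alphabets of $\Pp$ and $u_0,\dots,u_{n-1}$ words, indexed modulo $n$, such that each $u_t$ is closing for $i_t$ and opening for $i_{t+1}$. Then subsumption in \flp is undecidable, even if the only automata allowed are fixed ones for the languages $K_t=\{u_{t-1}^ku_t^k\mid k\geq1\}$.
\end{lemma}

\begin{proof}
Going around the cycle twice if needed, we assume that $n$ is even. Each $K_t$ is recognized by a VPA over alphabet $i_t$. We use concept names $X_{t,s}$ and $Y_{t,s}$, where $s\in\Lambda$ and $t$ is taken modulo $n$. Besides~\eqref{eq:back}, the TBox contains, for all $t$ and all $s,s',s''\in\Lambda$,
\begin{gather*}
L\sqsubseteq\forall u_0.X_{0,\triangleright},\qquad
L\sqsubseteq\forall u_0u_0u_0^*.X_{0,\square},\qquad
X_{t,\halt}\sqsubseteq R,\\
X_{t-1,s}\sqsubseteq\forall K_t.Y_{t,s},\qquad
Y_{t,\triangleright}\sqsubseteq X_{t,\triangleright},\\
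Y_{t,s}\sqcap\forall u_t.Y_{t,s'}\sqcap\forall u_tu_t.Y_{t,s''}\sqsubseteq\forall u_t.X_{t,\hat s},
\end{gather*}
where $\hat s=f(s,s',s'')$ for even $t$, and $\hat s=f(s'',s',s)$ for odd $t$.

A \emph{layout} of a word $w$ is a sequence $(k_0,\dots,k_t)$ of positive integers, of any length, such that $w=u_0^{k_0}\cdots u_t^{k_t}$. Its \emph{row} is $t$, and its \emph{column} is $-1+k_0-k_1+\dots+(-1)^tk_t$.

Suppose that $\tab(t_0,a_0)=\halt$, and let $N=t_0+a_0+2$. For $0\leq a\leq N-2$, let $w_{t,a}$ be the word with the layout $(N,\dots,N,k_t)$ of row $t$ and column $a$. Thus $k_t=a+1$ for even $t$, and $k_t=N-1-a$ for odd $t$. We show by induction on $t$ that
\[
L\sqsubseteq_\Tt\forall w_{t,a}.X_{t,\tab(t,a)}\qquad\text{whenever }t+a\leq N-2.
\]
For $t=0$ this follows from the first two axioms. Next, $w_{t+1,a}=w_{t,a}u_t^ku_{t+1}^k$ for $k=N-k_t\geq1$. So the claim for $t$ gives $L\sqsubseteq_\Tt\forall w_{t+1,a}.Y_{t+1,\tab(t,a)}$ whenever $t+a\leq N-2$. The last two axioms then give the claim for $t+1$. In particular $L\sqsubseteq_\Tt\forall w_{t_0,a_0}.R$, and so $L\sqsubseteq_\Tt R$.

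Suppose now that $\halt$ does not occur in the table. For each residue modulo $n$, a word has at most one layout whose row has this residue. To see this, read the word from the right. After a factor $u_t$ is removed, the rest is empty, or its last factor is $u_t$ or $u_{t-1}$, and the last letter tells which. Consider the word interpretation in which $L$ is $\{\varepsilon\}$, $R$ is empty, and the other names are defined as follows. For every layout of $w$ with row $t$ and column $a\geq0$, put $w$ into $X_{t,\tab(t,a)}$ and, if $t\geq1$, into $Y_{t,\tab(t-1,a)}$.

The axioms with $K_t$ hold because appending $u_{t-1}^ku_t^k$ turns a layout $(k_0,\dots,k_{t-1})$ into $(k_0,\dots,k_{t-1}+k,k)$, which has the same column. For the last axiom, let $w$ satisfy its left side. By uniqueness, the relevant layouts of $wu_t$ and $wu_tu_t$ arise from that of $w$ by increasing its last entry. So the three layouts have the same row and consecutive nonnegative columns, increasing for an even row and decreasing for an odd one. The axiom then holds by the definition of the table. The other axioms are immediate. Hence $L\not\sqsubseteq_\Tt R$.
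\end{proof}

The second reduction needs no cycle. One stack holds a row number, which only decreases, and another holds a column number. The table is evaluated backwards, as in the usual simulation of deterministic time by alternation~\cite{CKS81}.

\begin{lemma}\label{lem:clock}
Suppose that $\Sigma_i\cap\Sigma_j$ contains a call and a return of $j$, and that some word $z\in(\Sigma_i\cap\Sigma_j)^*$ satisfies $h_i(z)<0$ and $h_j(z)=0$. Then subsumption in \flp is undecidable.
\end{lemma}

\begin{proof}
Let $p$ and $q$ be the shared call and return of $j$, and let $k=-h_i(z)$. By moving the calls of $j$ to the front of $z$, we make $z$ well matched for $j$. Put
\[
z_{-1}=q^kz^{2+h_i(q)},\qquad z_0=z^2,\qquad z_1=p^kz^{2+h_i(p)}.
\]
Then $h_i(z_b)=-2k$ and $h_j(z_b)=bk$ for $b\in\{-1,0,1\}$. Let $M$ be the largest length of these three words. Fix any $c\in\Call_i$ and $e\in\Ret_i$. We use three languages:
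\begin{compactitem}
\item $H$ consists of the words $w$ that are safe for $i$ and satisfy $h_i(w)=M$;
\item $W_0$ consists of the words that are well matched for $j$;
\item $W_+$ consists of the words $w$ that are safe for $j$ and such that $h_j(w)$ is a positive multiple of~$k$.
\end{compactitem}
On a safe word, the effect equals the stack height. A VPA can track this height modulo $k$ and, by saving earlier values on the stack, up to any fixed threshold. So $H$ is recognized by a VPA over alphabet $i$, and $W_0,W_+$ by VPAs over alphabet $j$. Besides~\eqref{eq:back}, the TBox contains, for all $s,s',s''\in\Lambda$,
\begin{gather*}
L\sqsubseteq\forall H.I,\qquad L\sqsubseteq\forall c^*eW_0.X_\triangleright,\qquad L\sqsubseteq\forall c^*eW_+.P,\\
I\sqcap P\sqsubseteq X_\square,\qquad X_\halt\sqsubseteq R,\\
P\sqcap\forall z_{-1}.X_s\sqcap\forall z_0.X_{s'}\sqcap\forall z_1.X_{s''}\sqsubseteq X_{f(s,s',s'')}.
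\end{gather*}
In this proof, extend $h_i$ and $h_j$ by zero to all of $\SigmaR$. Since $c\neq e$, a word has at most one factorization $w=c^nev$. If it has one, define the rational numbers
\[
\row(w)=\frac{h_i(w)-M}{2k},\qquad\col(w)=\frac{h_j(v)}{k}.
\]
Appending $z_b$ decreases the row by $1$ and adds $b$ to the column.

Call $w=c^nev$ \emph{good} if $w$ is safe for $i$, $v$ is safe for $j$, and $\row(w),\col(w)\in\Nat$. We show that $L\sqsubseteq_\Tt\forall w.X_{\tab(t,a)}$ for every good word $w$ with row $t$ and column $a$, by induction on $t$. If $a=0$, then $v\in W_0$ and we are done. If $a\geq1$, then $L\sqsubseteq_\Tt\forall w.P$. For $t=0$ we also have $w\in H$, so the axiom for $X_\square$ applies. For $t\geq1$ the three words $wz_b$ are good, because $h_i(w)\geq M\geq|z_b|$ and $h_j(v)\geq k$. The induction hypothesis and the last axiom then give the claim. For all $t,a\in\Nat$, the word $c^{M+1+2k(t+a)}ez_1^a$ is good and has row $t$ and column $a$. So if $\halt$ occurs in the table, then $L\sqsubseteq_\Tt R$.

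Suppose that $\halt$ does not occur. Consider the word interpretation in which $L$ is $\{\varepsilon\}$, $R$ is empty, $I$ consists of the words $w$ with $h_i(w)=M$, and $P$ consists of the words whose column is a positive integer. Put every word of $P$ with row $t\in\Nat$ and column $a$ into $X_{\tab(t,a)}$, and put every word with column $0$ into $X_\triangleright$. Only the last axiom needs an argument. Let $w$ satisfy its left side, and let $a=\col(w)\geq1$. The word $wz_0$ has column $a$ and belongs to $X_{s'}$, so its row is some $t\in\Nat$. Then $s,s',s''$ are the entries of row $t$ in columns $a-1,a,a+1$. As $w$ has row $t+1$, it belongs to $X_{f(s,s',s'')}$. Hence $L\not\sqsubseteq_\Tt R$.
\end{proof}

It remains to see that the two reductions cover all families that are not tame.

\begin{proof}[Proof of Theorem~\ref{thm:undecidable}]
If (T2) holds, then the arcs form a cycle. Lemma~\ref{lem:transfer} gives a word for each arc of the cycle, and Lemma~\ref{lem:cycle} applies.

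Suppose that (T2) fails for an arc $i\to j$. Then $\Sigma_i\cap\Sigma_j$ contains a call $p$ of $j$, a return $q$ of~$j$, a return $e$ of $i$, and a role $g$ with $h_i(g)\neq h_j(g)$. These roles need not be distinct. By Lemma~\ref{lem:clock}, we may assume that
\begin{equation}\label{eq:halfplane}
h_j(z)=0\quad\text{implies}\quad h_i(z)\geq0\qquad\text{for all }z\in(\Sigma_i\cap\Sigma_j)^*.
\end{equation}
Taking $z=e$ shows that $h_j(e)\neq0$.

\emph{Case 1: $h_j(e)=1$.} Taking $z=eq$ gives $h_i(q)=1$. So $e$ is closing for $i$ and opening for $j$, while $q$ is closing for $j$ and opening for $i$. Lemma~\ref{lem:cycle} applies.

\emph{Case 2: $h_j(e)=-1$.} Taking $z=ep$ gives $h_i(p)=1$. So $p$ is a call and $e$ is a return in both alphabets. One of the words $g,gp,ge$ has effect $0$ for $j$. Its effect for $i$ is $h_i(g)-h_j(g)$, which is nonzero, and hence positive by~\eqref{eq:halfplane}. One of the same three words has effect $0$ for $i$, and its effect for $j$ is $h_j(g)-h_i(g)<0$. Lemma~\ref{lem:clock} applies with $i$ and $j$ exchanged.
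\end{proof}

\section{Parity games with several stacks}\label{sec:games}

In this section $\Pp$ is a fixed tame family of depth $d$ with $m$ alphabets. We add to all its alphabets a fresh internal role $\circ$, to be used for moves that change no stack. This affects neither the arcs nor tameness.

A \emph{$\Pp$-game} is played by Adam and Eve, and consists of
\begin{compactitem}
\item a finite set $Q$ of states, divided between the players, with an initial state $q_0$ and a priority function $\Omega\colon Q\to\Nat$;
\item a finite stack alphabet $\Gamma$;
\item a finite nonempty set $\Delta$ of \emph{moves}, each labeled by a role;
\item a transition function $\delta\colon Q\times\Delta\times(\Gamma\cup\{\varepsilon\})^m\to Q\times\Gamma$.
\end{compactitem}
A configuration consists of a state and $m$ stacks. A play starts in $q_0$ with empty stacks. The owner of the current state chooses a move, say with role $r$. Applying $\delta$ to the state, the move, and the top symbols ($\varepsilon$ for an empty stack) gives the next state and a symbol $\gamma$. The stacks then change in two steps.
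\begin{compactenum}
\item \emph{Removal.} Every stack $k$ with $r\notin\Sigma_k$ is \emph{cleared}, that is, made empty. Every nonempty stack $k$ with $r\in\Ret_k$ is \emph{popped}, that is, loses its top symbol.
\item \emph{Insertion.} The symbol $\gamma$ is pushed on every stack $k$ with $r\in\Call_k$.
\end{compactenum}
Plays are infinite, and Eve wins if the greatest priority seen infinitely often is even. A move can be forbidden by letting it lead to a sink state that is losing for the player who chose it.

\begin{theorem}\label{thm:games}
For a tame family $\Pp$ of depth $d$, the winner of a given $\Pp$-game can be determined in $d$-\exptime.
\end{theorem}

The proof uses (T2) only through the next lemma. Given a play, number its moves $1,2,\dots$, and let $\sigma^y_k$ be the content of stack $k$ between the two steps of move $y$. In the lemma and its application, two stack contents are called equal if they consist of the same symbols, pushed by the same moves.

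\begin{lemma}\label{lem:restore}
Suppose that move $y$ pops from stack $j$ a symbol pushed by move $x$. Let $k$ be such that $\sigma_k^y$ is nonempty.
\begin{compactenum}[(a)]
\item If $j\to k$, then $\sigma^y_k$ equals the content of stack $k$ just before move $y$.
\item If $j\not\to k$, then $\sigma^y_k$ equals $\sigma^x_k$.
\end{compactenum}
\end{lemma}

\begin{proof}
Let $v$ be the word formed by the roles of moves $x,\dots,y$. It is well matched for $j$, begins with a call of $j$, and ends with some $r\in\Ret_j$. Since $\sigma^y_k$ is nonempty, $r\in\Sigma_k$.

If $j\to k$, then $r\notin\Ret_k$ by (T2). So the removal step of move $y$ does not change stack $k$, which proves (a).

For (b), suppose first that $j$ and $k$ agree; this includes the case $k=j$. Let $v'$ be the longest suffix of $v$ in $\Sigma_k^*$. Its letters have the same effect in both alphabets. As $v'$ is a suffix of a well-matched word, every symbol pushed on stack $k$ during $v'$ is also popped during $v'$. If $v'\neq v$, then stack $k$ is cleared just before $v'$, so $\sigma^y_k$ is empty, a contradiction. Hence $v$ is well matched for $k$, begins with a call of $k$, and ends with a return of $k$. Therefore $\sigma^y_k=\sigma^x_k$.

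Suppose now that $j$ and $k$ do not agree. Since $r\in\Ret_j\cap\Sigma_k$ and $j\not\to k$, no call of $k$ belongs to $\Sigma_j$. So none of the moves $x,\dots,y$ pushes on stack $k$. As $\sigma_k^y$ is nonempty, none of them clears it either, that is, $v\in\Sigma_k^*$. In particular, the first letter of $v$ belongs to $\Call_j\cap\Sigma_k$. If $v$ contained a return of $k$, we would have $k\to j$, and $r$ would violate (T2) for this arc. Thus all letters of $v$ are internal for $k$, and again $\sigma^y_k=\sigma^x_k$.
\end{proof}

The lemma lets us regard a symbol on stack $j$ as a function that is called when the symbol is popped. Its arguments are the stacks $k$ with $j\to k$. All other stacks can be stored inside it at the time of the push. By (T1), such functions can be given simple types.

To make this precise, we recall recursion schemes. \emph{Sorts} are built from the ground sort $o$ using $\Rightarrow$. The \emph{order} of $o$ is $0$, and the order of $\kappa\Rightarrow\kappa'$ is the maximum of the order of $\kappa$ plus one and the order of $\kappa'$. A \emph{recursion scheme} has finitely many ranked terminals and finitely many sorted nonterminals, including a start symbol of sort $o$. Each nonterminal $F$ has one rule $F\,x_1\dots x_n\mapsto t$, where $t$ is an applicative term over terminals, nonterminals, and $x_1,\dots,x_n$, and both sides have sort $o$. Rewriting from the start symbol generates, in the limit, a tree of terminals. The order of the scheme is the largest order of the sort of a nonterminal.

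\begin{theorem}[\cite{Ong06}; see also \cite{KO09}]\label{thm:ong}
Fix $d\geq1$. Given a recursion scheme of order at most $d$ and an alternating parity tree automaton, one can decide in $d$-\exptime whether the automaton accepts the tree generated by the scheme.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:games}]
The \emph{game tree} has the nodes $\Delta^*$, each labeled by the state reached after the given sequence of moves. An alternating parity automaton can check that Eve wins. At a node labeled $q$ it moves, in a state of priority $\Omega(q)$, to some child if Eve owns $q$, and to all children otherwise. By Theorem~\ref{thm:ong}, it suffices to construct in polynomial time a scheme of order at most $d$ that generates the game tree.

\emph{Finite information.} The \emph{head} of a stack consists of its two topmost symbols, or of the whole stack if it is shorter. A \emph{view} is a state together with an $m$-tuple of heads. An \emph{event} is a pair $a=(v,\ell)$ of a view and a move. An event determines the next state, the pushed symbol, which stacks are popped, and which stacks are empty after the removal step. (The last item is the reason for keeping two symbols.) Let $N$ be the number of events. It is polynomial in the size of the game, since $m$ is fixed.

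\emph{Sorts.} If $k_1<\dots<k_s$ are the targets of the arcs leaving $j$, let
\[
\kappa_j=\kappa_{k_1}^N\Rightarrow\dots\Rightarrow\kappa_{k_s}^N\Rightarrow o,
\]
where $\kappa^N$ stands for $N$ consecutive arguments of sort $\kappa$. By (T1) these sorts are well defined, and their orders are at most $d-1$. For each $k$ we use a tuple $X_k=(X_{k,a})_a$ of variables of sort~$\kappa_k$, indexed by events. Let $\vec X$ be the list $X_1,\dots,X_m$. Let $\vec X^{j+}$ be its sublist of the $X_k$ with $j\to k$, and $\vec X^{j-}$ the sublist of the remaining $X_k$. We use the same notation for lists of terms.

\emph{Rules.} The terminals are the states, each of arity $|\Delta|$. There are nonterminals $F_v$, $G_{a,\eta}$, and $H_{j,\eta,a}$ for all views $v$, events $a$, $m$-tuples of heads $\eta$, and $j\leq m$. Their sorts are determined by the rules
\begin{align*}
F_v\,\vec X&\mapsto q\,(t_\ell)_{\ell\in\Delta},\\
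G_{a,\eta}\,\vec X&\mapsto F_{v'}\,\vec Y,\\
H_{j,\eta,a}\,\vec X^{j-}\,\vec X^{j+}&\mapsto G_{a,\eta'}\,\vec X,
\end{align*}
whose right sides are as follows.
\begin{compactitem}
\item In the first rule, $q$ is the state of $v$. Let $a=(v,\ell)$. If $a$ pops no stack, then $t_\ell=G_{a,\eta}\,\vec X$, where $\eta$ consists of the heads of $v$, with those of the cleared stacks replaced by $\varepsilon$. Otherwise $t_\ell=X_{j,a}\,\vec X^{j+}$, where $j$ is the least index of a popped stack.
\item In the second rule, $v'$ consists of the next state given by $a$, and of the heads obtained from $\eta$ by the insertion step of $a$. If this step does not push on stack $k$, then $Y_k=X_k$. Otherwise $Y_{k,b}=H_{k,\eta,b}\,\vec X^{k-}$ for every event $b$. This term has sort $\kappa_k$.
\item In the third rule, $\eta'_k=\varepsilon$ if stack $k$ is empty after the removal step of $a$. Otherwise, $\eta'_k$ is the $k$-th head in the view of $a$ if $j\to k$, and $\eta'_k=\eta_k$ if $j\not\to k$.
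\end{compactitem}
The start symbol rewrites to $F_{v_0}$, for the initial view $v_0$, applied to dummy nonterminals of the required sorts. The rules of the dummies are irrelevant. The scheme has order at most $d$ and polynomial size.

\emph{Correctness.} Fix a play. Let $a_y$ be the event of move $y$, let $v_y$ be the view after this move, and let $\eta^y$ be the tuple of heads of $\sigma_1^y,\dots,\sigma_m^y$. We show by induction that the rewriting along the corresponding branch passes through terms
\[
F_{v_0}\,\vec U_0,\quad G_{a_1,\eta^1}\,\vec T_1,\quad F_{v_1}\,\vec U_1,\quad G_{a_2,\eta^2}\,\vec T_2,\quad\dots
\]
in which $\vec T_y$ represents the stacks $\sigma^y_1,\dots,\sigma^y_m$, and $\vec U_y$ represents the stacks after move $y$. Here a list \emph{represents} the stacks if, whenever stack $k$ is nonempty and its top symbol was pushed by move $x$, the $k$-th tuple of the list is $(H_{k,\eta^x,b}\,\vec T_x^{\,k-})_b$. Nothing is required for empty stacks, so the claim holds initially.

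Assume that we have reached $F_{v_{y-1}}\,\vec U_{y-1}$. If move $y$ pops no stack, its removal step leaves each stack unchanged or empty. The first rule then gives the required term with $\vec T_y=\vec U_{y-1}$. Otherwise, let $j$ be the least index of a popped stack, and let move $x$ have pushed the popped symbol. The first rule gives the child
\[
H_{j,\eta^x,a_y}\,\vec T_x^{\,j-}\,\vec U_{y-1}^{\,j+}.
\]
It rewrites to $G_{a_y,\eta'}\,\vec T_y$, where $\vec T_y$ takes its $k$-th tuple from $\vec U_{y-1}$ if $j\to k$, and from $\vec T_x$ otherwise. By Lemma~\ref{lem:restore}, $\eta'=\eta^y$ and $\vec T_y$ represents $\sigma^y_1,\dots,\sigma^y_m$. In both cases, the second rule now performs the insertion step and gives $F_{v_y}\,\vec U_y$ as required.

Since $F_{v_y}$ produces a node labeled by the state of $v_y$, the scheme generates the game tree.
\end{proof}

\section{Reduction of subsumption to games with several stacks}\label{sec:reduction}

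We now prove the positive half of the dichotomy.

\begin{theorem}\label{thm:upper}
If $\Pp$ is tame and has depth $d$, then the subsumption problem in \alcp belongs to $(d+1)$-\exptime.
\end{theorem}

Given $\Tt,C,D$, we construct in exponential time a $\Pp$-game that Eve wins if and only if $C\sqsubseteq_\Tt D$. Theorem~\ref{thm:upper} then follows from Theorem~\ref{thm:games}. The game follows the usual pattern of satisfiability procedures for PDL: Adam describes a countermodel along a path, and Eve chooses which existential requirement he has to fulfill.

\subsection{Normal form}

Let $\SigmaR$ contain the roles of the instance and of $\Pp$. By an \emph{atom} we mean a VPA, a role, or a test. We regard the last two as automata without a stack, over the alphabet $\SigmaR$.

Introduce a concept name $[K]$ for every subconcept $K$ of $\Tt$ and of $C\sqcap\neg D$, including those in tests, and for its negation. Replace every test $K?$ by $[K]?$. The axioms of $\Tt$ and the meaning of the Boolean constructors become propositional constraints on these names.

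For every subconcept $\forall E.K$, turn $E$ into a nondeterministic finite automaton $\Nn$ with one initial state, whose transitions are labeled by atoms. We use $\Nn$ as another notation for $E$. Introduce a name $B_p$ for each state $p$ of $\Nn$, and add the axioms
\begin{compactitem}
\item $[\forall E.K]\sqsubseteq B_p$ for the initial state $p$, and $B_p\sqsubseteq[K]$ for every final state $p$;
\item $B_p\sqsubseteq\forall\Aa.B_{p'}$ for every transition from $p$ to $p'$ labeled by an atom $\Aa$;
\item $[\neg\forall E.K]\sqsubseteq\exists\Nn.[\neg K]$.
\end{compactitem}
We take $[A]=A$ for concept names. By induction on $K$, in every model of these axioms $[K]$ and $K$ have the same extension. Conversely, every model of $\Tt$ expands to a model of the new axioms: interpret $[K]$ as $K$, and $B_p$ as $\forall\Nn_p.K$, where $\Nn_p$ is $\Nn$ started in $p$.

We have thus obtained, in polynomial time, a TBox $\Tt'$ that consists of propositional constraints, \emph{universal axioms} $A\sqsubseteq\forall\Aa.B$, and \emph{existential axioms} $A\sqsubseteq\exists\Nn.B$. The subsumption $C\sqsubseteq_\Tt D$ fails if and only if the name $A_0=[C\sqcap\neg D]$ is nonempty in some model of $\Tt'$.

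\subsection{Monitors}

All tests are now concept names. So whether a path matches an atom depends only on its roles and on the sets of names that hold at its elements. A \emph{type} is a set $\tau$ of names of $\Tt'$ that satisfies the propositional constraints and the following condition: for every universal axiom $A\sqsubseteq\forall\Aa.B$, if $A\in\tau$ and the path of length zero at $\tau$ matches $\Aa$, then $B\in\tau$.

A \emph{step} is a triple $(\tau,r,\tau')$ of two types and a role $r\in\SigmaR$, which may additionally be \emph{flagged}. A \emph{trace} is a sequence of steps, each starting with the type with which the previous one ends. We need two kinds of properties of a trace $w$.
\begin{compactitem}
\item It \emph{violates} a universal axiom $A\sqsubseteq\forall\Aa.B$ if some nonempty suffix of $w$ matches $\Aa$, starts with a type containing $A$, and ends with a type not containing $B$.
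\item It \emph{completes} an atom $\Aa$ if it has a flagged step, and the suffix beginning with the last flagged step matches $\Aa$.
\end{compactitem}
Let $\Aa$ be a VPA over alphabet $i$. Both properties depend only on the longest suffix of $w$ whose roles belong to $\Sigma_i$. On traces with roles in $\Sigma_i$, each property is recognized by a VPA with polynomially many states, where a step is a call, a return, or internal according to its role. This VPA guesses where the matching suffix begins, and from there simulates $\Aa$. Earlier calls push a dummy symbol, which the simulation treats as an empty stack. Test transitions are absorbed into the adjacent steps, which carry the types. The conditions on $A$, $B$, and flags are checked in the states.

We determinize these automata by Theorem~\ref{thm:det} and take, for each alphabet $i$, the product of all automata over this alphabet. The result, called \emph{monitor $i$}, is a deterministic VPA of exponential size. For the atoms without a stack we obtain in the same way a deterministic finite automaton of exponential size.

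All these automata can run together in a $\Pp$-game. Monitor $i$ uses stack $i$, and goes back to its initial state whenever this stack is cleared. The pushed symbol is a tuple with one component per monitor. The states of the automata then tell which axioms the current trace violates and which atoms it completes.

\subsection{The game}

A state of the game $\Gg$ stores the states of the above automata, the current type $\tau$, and a mode. To \emph{append} a step $(\tau,r,\tau')$ means to make a move with role $r$ that feeds this step to the automata and changes the current type to $\tau'$. All other moves have the role $\circ$, and the automata ignore them. The rules are as follows.
\begin{compactenum}
\item Adam begins by choosing a type that contains $A_0$. The mode becomes \emph{idle}.
\item In the idle mode, Eve chooses an existential axiom $\alpha=(A\sqsubseteq\exists\Nn.B)$ with $A\in\tau$. The mode becomes $(\alpha,p)$, where $p$ is the initial state of $\Nn$.
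\item In mode $(\alpha,p)$, if $p$ is final and $B\in\tau$, Adam may switch to the idle mode. He may instead choose a transition of $\Nn$ from $p$ to some $p'$, labeled $\Aa$, and do one of the following:
\begin{compactitem}
\item switch to mode $(\alpha,p')$, provided that the path of length zero at $\tau$ matches $\Aa$;
\item append a flagged step and switch to mode $(\alpha,\Aa,p')$.
\end{compactitem}
\item In mode $(\alpha,\Aa,p')$, Adam may append an unflagged step. If the trace completes $\Aa$, he may instead switch to mode $(\alpha,p')$.
\item After each appended step, Adam loses if the trace violates a universal axiom. Otherwise Eve either lets him continue or switches to the idle mode.
\end{compactenum}
A player who has no permitted move loses. Idle states have priority $1$, and all other states, apart from the sink won by Adam, have priority $0$. So Adam wins a play that avoids the sinks if and only if it is idle infinitely often. The game can be constructed in exponential time.

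\begin{lemma}
Adam wins $\Gg$ if and only if $A_0$ is nonempty in some model of $\Tt'$.
\end{lemma}

\begin{proof}
Suppose that such a model exists. The names that hold at any of its elements form a type. Adam starts at an element of $A_0$ and keeps the invariant that the trace describes a path in the model. The trace therefore never violates a universal axiom. When Eve chooses $A\sqsubseteq\exists\Nn.B$, he takes a finite witnessing path from the current element, divided into segments according to an accepting run of $\Nn$. He follows this path and flags the first step of every nonempty segment. After finitely many moves he reaches the idle mode, unless Eve switches to it earlier. So he wins.

Conversely, fix a winning strategy of Adam. We define an interpretation whose elements are the finite prefixes of plays that follow the strategy and end immediately after the initial choice of a type or after an appended step. An element satisfies the names in its current type. There is an $r$-edge from $x$ to $x'$ if $x'$ extends $x$ and contains exactly one more appended step, whose role is $r$.

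The initial element satisfies $A_0$, and all elements satisfy the propositional constraints. Universal axioms hold along paths of length zero by the definition of types. A path of positive length ending in $x'$ corresponds to a suffix of the trace of $x'$. A failure of a universal axiom along this path would thus make Adam lose by rule~5.

Finally, let $\alpha=(A\sqsubseteq\exists\Nn.B)$ be an existential axiom, and let $x$ satisfy $A$. Continue $x$ by letting Eve switch to the idle mode (unless $x$ is already idle), choose $\alpha$, and then always let Adam continue. Since his strategy is winning, he eventually reaches the idle mode by rule~3. The steps appended in the meantime form a path from $x$ to an element that satisfies $B$. By rules~3 and~4, this path consists of segments that match the atoms along an accepting run of~$\Nn$. So $x$ satisfies $\exists\Nn.B$.
\end{proof}

Parity games are determined, so Eve wins $\Gg$ if and only if $C\sqsubseteq_\Tt D$. This completes the proof of Theorem~\ref{thm:upper}.

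\section{Lower bounds and the classification}\label{sec:classification}

Two distinct roles are \emph{twins} in $\Pp$ if they belong to the same alphabets and have the same effect in each of them. The family $\Pp$ \emph{has twins} if every role of $\Pp$ has a twin. The choice between two twins lets a path record one bit without affecting the stack heights. The next theorem is proved in Appendix~\ref{app:hardness}.

\begin{theorem}\label{thm:lower}
If $\Pp$ is a tame family of depth $d$ that has twins, then the subsumption problem in \flp is $(d+1)$-\exptime-hard.
\end{theorem}

We can now state the full classification.

\begin{theorem}\label{thm:main}
Let $\Pp$ be a nonempty finite family of pushdown alphabets.
\begin{compactitem}
\item If $\Pp$ is not tame, then subsumption with TBoxes is undecidable in \flp and in \alcp.
\item If $\Pp$ is tame and has depth $d$, then subsumption with TBoxes in \alcp is $(d+1)$-\exptime-complete. In \flp it belongs to $(d+1)$-\exptime, and it is complete for this class if $\Pp$ has twins.
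\end{compactitem}
\end{theorem}

\begin{proof}
Since \flp is a fragment of \alcp, Theorems~\ref{thm:undecidable}, \ref{thm:upper}, and~\ref{thm:lower} give everything except hardness of \alcp for a tame family without twins.

Obtain $\Pp'$ from $\Pp$ by adding a fresh twin $r'$ of every role $r$ of $\Pp$. Then $\Pp'$ is tame, has depth~$d$, and has twins. Given an instance in $\mathcal{FL}_{\Pp'}$, take a fresh concept name $P$. For every role $r$ of $\Pp$, replace $r$ by $r$ followed by the test $(\neg P)?$, and replace $r'$ by $r$ followed by the test $P?$. Do this both in expressions and in transitions of automata. The result is an instance in \alcp.

A countermodel of the new instance gives a countermodel of the old one: rename to $r'$ every $r$-edge that ends in $P$. Conversely, unravel a countermodel of the old instance, so that every element has at most one incoming edge. Let $P$ consist of the elements entered by a primed role, and rename every $r'$ to $r$. This gives a countermodel of the new instance. Hardness now follows from Theorem~\ref{thm:lower} for $\Pp'$.
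\end{proof}

We finish with two consequences for the classical languages of nonregular PDL. In both, $G$ is a nonempty finite set of pairs of distinct roles, viewed as a directed graph. Let $\Pp_G$ contain, for each $(r,s)\in G$, the alphabet with the call $r$, the return $s$, and no other roles.

\begin{corollary}\label{cor:graph}
Extend \flreg, or PDL, by the languages $\{r^ns^n\mid n\geq1\}$ for $(r,s)\in G$. In either logic, subsumption with TBoxes is decidable if and only if $G$ is acyclic.
\end{corollary}

\begin{proof}
If $G$ has a cycle, apply Lemma~\ref{lem:cycle} to $\Pp_G$, taking the roles on the cycle as the words $u_t$.

An arc from alphabet $(r,s)$ to a different alphabet $(r',s')$ requires $s\in\{r',s'\}$ and $r'\in\{r,s\}$, which is possible only if $r'=s$. So paths of arcs follow paths of $G$. If $G$ is acyclic, then (T1) holds. Also $s'\notin\{r,s\}$ for every arc as above, which is (T2). Theorem~\ref{thm:upper} applies.
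\end{proof}

\begin{corollary}\label{cor:stairs}
Let $G$ be acyclic. Subsumption with TBoxes in $\mathcal{ALC}_{\Pp_G}$ remains decidable if we add the languages $\{r_1^nr_2^n\cdots r_k^n\mid n\geq1\}$ for all paths $r_1,\dots,r_k$ of $G$.
\end{corollary}

\begin{proof}
Only $k\geq3$ needs an argument. For every path $r,s,t$ of $G$, take a fresh concept name $Q_{rst}$ and add the axioms
\[
\top\sqsubseteq\forall r\{s^nt^n\mid n\geq1\}.Q_{rst},\qquad
\top\sqsubseteq\forall r\{s^nt^{n'}\mid n,n'\geq1,\ n\neq n'\}.\neg Q_{rst}.
\]
Both languages in braces are visibly pushdown over alphabet $(s,t)$. No word has suffixes matching both role expressions. Hence every tree interpretation can be expanded to satisfy the axioms, and by unraveling they do not affect the subsumption. In every model of these axioms, the language $\{r_1^n\cdots r_k^n\mid n\geq1\}$ defines the same relation as
\[
\{r_1^nr_2^n\mid n\geq1\}\ \ r_3r_3^*\,Q_{r_1r_2r_3}?\ \cdots\ r_kr_k^*\,Q_{r_{k-2}r_{k-1}r_k}?.
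\]
After this replacement, Theorem~\ref{thm:upper} applies to the tame family $\Pp_G$.
\end{proof}

\begin{example}
The two axioms from the introduction correspond to the path \texttt{order}, \texttt{ship}, \texttt{invoice}. Their family is tame of depth $2$, so subsumption over it is decidable in 3-\exptime. It remains decidable with the language $\{\texttt{order}^n\,\texttt{ship}^n\,\texttt{invoice}^n\mid n\geq1\}$. It becomes undecidable with the language $\{\texttt{invoice}^n\,\texttt{order}^n\mid n\geq1\}$, which closes a cycle, although any two of the three alphabets form a tame family.
\end{example}

\section{Conclusions}\label{sec:conclusions}

Visibly pushdown value restrictions do not need a common alphabet for subsumption with TBoxes to be decidable. The necessary and sufficient condition is tameness, and it is the same for \flp and for \alcp. For \alcp, the depth of the family also determines the exact complexity.

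We have not determined the exact complexity of \flp for tame families without twins. If two alphabets share only one role, a path cannot record choices while information passes between their stacks, and our lower bound does not apply.

Each automaton in our logics uses a single stack. It would be interesting to know whether decidability extends to automata that use all stacks of a tame family at once, which would allow arbitrary intersections of role languages. Another direction is to replace the sets $\Sigma_i^*$ by other regular domains on which the automata operate.

\begin{thebibliography}{99}

\bibitem{AM04} R.~Alur and P.~Madhusudan. Visibly pushdown languages. In \emph{Proc.\ STOC}, 2004.

\bibitem{Bednarczyk24} B.~Bednarczyk. Exploring non-regular extensions of propositional dynamic logic with description-logics features. \emph{Logical Methods in Computer Science}, 20(2), 2024.

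\bibitem{BCCC96} L.~Breveglieri, A.~Cherubini, C.~Citrini, and S.~Crespi-Reghizzi. Multi-push-down languages and grammars. \emph{International Journal of Foundations of Computer Science}, 7(3), 1996.

\bibitem{BL21} F.~Bruse and M.~Lange. A decidable non-regular modal fixpoint logic. In \emph{Proc.\ CONCUR}, 2021.

\bibitem{CW07} T.~Cachat and I.~Walukiewicz. The complexity of games on higher order pushdown automata. arXiv:0705.0262, 2007.

\bibitem{CMP07} D.~Carotenuto, A.~Murano, and A.~Peron. 2-visibly pushdown automata. In \emph{Proc.\ DLT}, 2007.

\bibitem{CKS81} A.~K.~Chandra, D.~C.~Kozen, and L.~J.~Stockmeyer. Alternation. \emph{Journal of the ACM}, 28(1), 1981.

\bibitem{CPSW15} L.~Clemente, P.~Parys, S.~Salvati, and I.~Walukiewicz. Ordered tree-pushdown systems. In \emph{Proc.\ FSTTCS}, 2015.

\bibitem{FL79} M.~J.~Fischer and R.~E.~Ladner. Propositional dynamic logic of regular programs. \emph{Journal of Computer and System Sciences}, 18(2), 1979.

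\bibitem{GN07} S.~G\"oller and D.~Nowotka. On a non-context-free extension of PDL. arXiv:0707.0562, 2007.

\bibitem{HKT00} D.~Harel, D.~Kozen, and J.~Tiuryn. \emph{Dynamic Logic}. MIT Press, 2000.

\bibitem{HPS83} D.~Harel, A.~Pnueli, and J.~Stavi. Propositional dynamic logic of nonregular programs. \emph{Journal of Computer and System Sciences}, 26(2), 1983.

\bibitem{HR93} D.~Harel and D.~Raz. Deciding properties of nonregular programs. \emph{SIAM Journal on Computing}, 22(4), 1993.

\bibitem{HMP26} M.~Henne, B.~Morawska, and P.~Parys. Subsumption in $\mathcal{FL}_{\bot\mathit{reg}}$ with TBoxes is in ExpTime. arXiv:2605.13553, 2026.

\bibitem{Hofmann05} M.~Hofmann. Proof-theoretic approach to description-logic. In \emph{Proc.\ LICS}, 2005.

\bibitem{KO09} N.~Kobayashi and C.-H.~L.~Ong. A type system equivalent to the modal mu-calculus model checking of higher-order recursion schemes. In \emph{Proc.\ LICS}, 2009.

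\bibitem{KP83} T.~Koren and A.~Pnueli. There exist decidable context free propositional dynamic logics. In \emph{Proc.\ Logics of Programs}, 1983.

\bibitem{LLS07} C.~L\"oding, C.~Lutz, and O.~Serre. Propositional dynamic logic with recursive programs. \emph{Journal of Logic and Algebraic Programming}, 73(1--2), 2007.

\bibitem{MW20} R.~Meyer and S.~van der Wall. On the complexity of multi-pushdown games. In \emph{Proc.\ FSTTCS}, 2020.

\bibitem{Ong06} C.-H.~L.~Ong. On model-checking trees generated by higher-order recursion schemes. In \emph{Proc.\ LICS}, 2006.

\bibitem{Schild91} K.~Schild. A correspondence theory for terminological logics: preliminary report. In \emph{Proc.\ IJCAI}, 1991.

\bibitem{Stockmeyer74} L.~J.~Stockmeyer. \emph{The Complexity of Decision Problems in Automata Theory and Logic}. PhD thesis, MIT, 1974.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:hardness}

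The players write a computation of an alternating machine and then copy it $d$ times, using a different stack each time. Each copy reduces a comparison of two long strings to a comparison of two exponentially shorter ones.

\subsection{Writing games}

A \emph{writing game} has finitely many states, including an initial state $p_0$ and a final state $p_f$. Every state other than $p_f$ belongs to Adam or Eve and has a finite nonempty set of moves $p\xrightarrow{u}p'$, where $u\in\SigmaR^*$. The game also has a list of \emph{checks} $E_1,\dots,E_s$, which are role expressions of \flp. A play starts in $p_0$ with the empty word, and each move appends its label to the word. Eve wins if the play reaches $p_f$ with a word that belongs to every $\Ll(E_k)$. Adam wins all other plays.

The next lemma uses the correspondence between winning regions and word interpretations from~\cite{HMP26}, now to pass from a game to a TBox.

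\begin{lemma}\label{lem:writing}
Deciding whether Eve wins a writing game reduces in polynomial time to subsumption in \flp.
\end{lemma}

\begin{proof}
Let $\Tt$ contain
\begin{compactitem}
\item $L\sqsubseteq\forall E_k.B_k$ for all $k$, and $B_1\sqcap\dots\sqcap B_s\sqsubseteq A_{p_f}$;
\item $\forall u.A_{p'}\sqsubseteq A_p$ for every move $p\xrightarrow{u}p'$ of Eve;
\item $\forall u_1.A_{p_1}\sqcap\dots\sqcap\forall u_n.A_{p_n}\sqsubseteq A_p$ for every state $p$ of Adam, where $p\xrightarrow{u_k}p_k$ for $k=1,\dots,n$ are all its moves.
\end{compactitem}
If Eve wins from state $p$ with word $w$, then by finite branching she wins within a bounded number of moves. Induction on this number gives $L\sqsubseteq_\Tt\forall w.A_p$. Conversely, take the word interpretation in which $L$ is $\{\varepsilon\}$, $B_k$ is $\Ll(E_k)$, and $A_p$ is the set of words with which Eve wins from $p$. It is a model of $\Tt$. So $L\sqsubseteq_\Tt A_{p_0}$ if and only if Eve wins the game.
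\end{proof}

\subsection{Encoding a sequence of strings}

Take a path $i_1\to\dots\to i_d$ in $\Pp$. Let $u_0$ be a call of $i_1$, and $u_d$ a return of $i_d$. For $1\leq t<d$, let $u_t$ be closing for $i_t$ and opening for $i_{t+1}$, as given by Lemma~\ref{lem:transfer}. Obtain $u_t'$ from $u_t$ by replacing its first letter with a twin.

Let $\Lambda$ be a finite alphabet, specified below. For a sufficiently large $g\geq1$, fix injections $\varphi_t\colon\Lambda\to\{u_t,u_t'\}^g$ and extend them to morphisms. We encode strings $x_0,\dots,x_d\in\Lambda^+$ by the word
\[
\varphi_0(x_0)\,\varphi_1(x_1)\cdots\varphi_d(x_d).
\]
This word determines the strings. Indeed, it can be parsed from the right, because $u_t$ and $u_t'$ have equal length and end with a return of $i_t$, while $u_{t-1}$ and $u'_{t-1}$ do not end with a return of $i_t$. The following conditions on the strings can therefore be expressed by checks.
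\begin{compactenum}[(a)]
\item The string $x_d$, or its reverse, is accepted by a given nondeterministic finite automaton.
\item For a given $t\geq1$ and a given map $\pi\colon\Lambda\to\Lambda$, the string $\pi(x_t)$ is the reverse of $x_{t-1}$.
\end{compactenum}
For (a), the permitted words $\varphi_d(x_d)$ are recognized by a finite automaton of polynomial size, which we regard as a VPA over alphabet $i_d$. For (b), the permitted words $\varphi_{t-1}(x_{t-1})\varphi_t(x_t)$ are recognized by a VPA over alphabet $i_t$. In this alphabet, the code of a letter of $x_{t-1}$ adds $g$ symbols to the stack, and the code of a letter of $x_t$ removes $g$ symbols. So the VPA can store the letters of $x_{t-1}$, marking the first one, and compare them with those of $x_t$. In both cases we concatenate the VPA with regular expressions for $\varphi_s(\Lambda^+)$, one for each of the remaining strings~$x_s$.

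\subsection{Records}

Fix a language in $(d+1)$-\exptime. By~\cite{CKS81}, it is accepted by an alternating machine $M$ working in space $\exp_d(n)$, where $n$ is polynomial in, and larger than, the length of the input. We may assume that every configuration has a $0$-successor and a $1$-successor, and that $M$ accepts if and only if Eve can force an accepting configuration when she and Adam choose these bits alternately, with Eve first. Configurations are written as strings in the usual way. Both $M$ and $d$ are fixed, and only the input varies.

A \emph{cell of level $\ell$} is a letter $(\ell,s,s')$. For $1\leq\ell\leq d$, the components $s,s'$ are bits. For $\ell=d+1$, they are symbols of configurations. \emph{Blocks} are defined as follows, and each is enclosed in brackets that indicate its level.
\begin{compactitem}
\item A block of level $1$ consists of $n$ cells of level $1$.
\item A block of level $\ell+1$ is a nonempty sequence of cells of level $\ell+1$, each preceded by a block of level $\ell$, called its \emph{address}.
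\end{compactitem}
By the cells of a block $B$ we mean those of its own level. Their components $s$ form the string $\old(B)$, and their components $s'$ form $\new(B)$.

A \emph{record} is a nonempty sequence of blocks of level $d+1$, each preceded by a \emph{choice bit}, that satisfies the following conditions.
\begin{compactitem}
\item For every block $B$ of level at most $d$, the string $\new(B)$ is the binary successor of $\old(B)$, where $1\dots1$ is followed by $0\dots0$.
\item In every block of level at least $2$, the address $B$ of the first cell has $\old(B)\in0^*$. The address $B$ of a cell has $\old(B)\in1^*$ if and only if the cell is the last one.
\item For every block $B$ of level $d+1$, the string $\old(B)$ is a configuration, and $\new(B)$ is its successor under the preceding choice bit. In the first such block, $\old(B)$ is the initial configuration padded with blanks. In the last one, $\old(B)$ is accepting.
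\end{compactitem}
Apart from the length of blocks of level $1$ and the input word, these are fixed regular conditions. So records are recognized by a finite automaton of size polynomial in $n$.

Blocks $B,B'$ are \emph{consecutive} if they are the addresses of consecutive cells of one block, or consecutive blocks of level $d+1$. For such blocks of level $\ell$, we call the equation $\new(B)=\old(B')$ an \emph{$S$-obligation of level $\ell$}. Induction on $\ell$ gives the following fact.
\begin{quote}
($\ast$) If all $S$-obligations of levels below $\ell$ hold, then every block of level $\ell'\leq\ell$ has $\exp_{\ell'-1}(n)$ cells. For $\ell'\geq2$, the $\old$ strings of their addresses are the binary representations of $0,1,2,\dots$, in this order.
\end{quote}
In particular, if all $S$-obligations hold, then the record describes the true run of $M$ along its choice bits, and this run reaches an accepting configuration.

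\subsection{The game and its correctness}

For each level $\ell\in\{2,\dots,d+1\}$, Adam has two marks, $S_\ell$ and $E_\ell$, and Eve has one mark. The alphabet $\Lambda$ consists of the letters of records, each carrying a set of marks. The game has rounds $0,\dots,d$. In round $t$ the players produce a string $x_t$ letter by letter, appending the $\varphi_t$-code of each letter. Eve ends a round when she wishes, after at least one letter.

In round $0$, Eve chooses unmarked letters, except that the value of every second choice bit is chosen by Adam. Round $t\geq1$ belongs to the level $\ell=d+2-t$. In this round Eve repeatedly proposes a letter whose marks have levels above $\ell$. Adam may add $S_\ell$ or $E_\ell$ to it, and then Eve may add her mark of level $\ell$. Each player adds at most one mark in the round. These rules need a constant number of states.

The first check is the following.
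\begin{compactenum}[(C1)]
\item For every $t\geq1$, erasing the marks of round $t$ from $x_t$ gives the reverse of $x_{t-1}$.
\end{compactenum}
Let $x$ be $x_d$ if $d$ is even, and its reverse otherwise. Under (C1), the string $x$ is $x_0$ with the marks of all rounds added.

Suppose that the marks of level $\ell+1$ of the two players lie on distinct cells of level $\ell+1$, with addresses $B$ and $B'$. We then call the equation $\old(B)=\old(B')$ the \emph{$E$-obligation of level~$\ell$}. For an obligation of either kind and of level $\ell\geq2$, its \emph{first block} is the one of its two blocks that is written earlier in the round belonging to level $\ell$. A block is the first block of at most one obligation of each kind. The remaining checks are as follows.
\begin{compactenum}[(C1)]
\setcounter{enumi}{1}
\item Without its marks, $x$ is a record.
\item For every $\ell\geq2$ and $Z\in\{S,E\}$: if the mark $Z_\ell$ lies on a cell of the first block of a $Z$-obligation of level $\ell$, then Eve's mark of level $\ell$ lies on a cell of its other block, and the two cells have equal symbols in the components that the obligation compares.
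\item All obligations of level $1$ hold.
\end{compactenum}
Condition (C1) consists of $d$ checks of kind (b), and (C2) is a check of kind (a). On records, (C3) is a first-order property of the positions of $x$ that does not depend on the input. So it is a check of kind (a) of constant size. We split (C4) into $n$ checks, of which the $k$-th compares only the $k$-th cells of the blocks. This is a fixed regular property once the $k$-th cell of every block of level~$1$ is singled out, and a counter up to $n$ finds these cells. So each of the $n$ checks needs $O(n)$ states. The whole writing game can thus be constructed in polynomial time.

Suppose that $M$ accepts. In round $0$, Eve follows her winning strategy for $M$ and writes a record in which all $S$-obligations hold. In later rounds she copies correctly. If Adam's mark triggers (C3), she marks the cell with the same index in the other block, which is still to be written. Otherwise she places no mark. By ($\ast$), cells with the same index have addresses with equal $\old$ strings, so all $E$-obligations hold as well. Hence (C1)--(C4) hold, and Eve wins.

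Suppose that $M$ rejects. Adam chooses his bits so that the true run along the choice bits never reaches an accepting configuration. We may assume that Eve ends every round and respects (C1) and (C2), since otherwise she loses. Then some $S$-obligation of $x_0$ fails. Let $\ell_0$ be the least level of such an obligation, so that ($\ast$) applies to all levels up to $\ell_0$.

Adam places no marks of levels above $\ell_0$. For $\ell=\ell_0,\dots,2$, he starts the round belonging to level $\ell$ with a failed obligation of this level. By ($\ast$), the two strings that it compares have equal length, so they differ at some index. Adam puts the mark of the appropriate kind on the cell with this index in the first block. To satisfy (C3), Eve must mark a cell with a different index in the other block. By ($\ast$), the addresses of the two marked cells have different $\old$ strings. So the $E$-obligation of level $\ell-1$ fails, and Adam continues with it. In the end some obligation of level~$1$ fails, which violates (C4). Hence Adam wins.

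Thus Eve wins the writing game if and only if $M$ accepts. Together with Lemma~\ref{lem:writing}, this proves Theorem~\ref{thm:lower}.\qed

\end{document}
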